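# A Helly-type theorem for multifacility location problems with mixed gauges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a finite family of sets in $\mathbb R^D$, each a union of at most $k$ convex sets. We prove that, if every $h$ members have a common point, then all of them have one after each convex set $K$ is enlarged to $K+\frac\varepsilon2(K-K)$. The number $h$ depends only on $k$, $D$ and $\varepsilon$, and is polynomial in $1/\varepsilon$. Nothing is assumed about shapes or sizes. We apply this to unconstrained $p$-facility problems with mixed gauges of bounded skewness and any monotone norm as globalizing function. Their optimal value is certified within a factor $1+\varepsilon$ by boundedly many Weber functions, and they admit a randomized fixed-parameter approximation scheme. The constants are very large.

**Keywords:** Location; Gauges; Helly-type theorems; Approximation algorithms

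## 1. Introduction

This paper deals with the location of several facilities when every demand point measures distance in its own way. Carrizosa and Puerto (1995) sought one method for all choices of the distances and of the function that aggregates them, and gave one for a single facility in the plane. Their method searches finer and finer lattices. It relies on the unimodality of the objective, which is lost as soon as there are two facilities.

We consider the problem

$$
\text{(P)}\qquad \min_{x=(x_1,\dots,x_p)\in(\mathbb R^d)^p}F(x)=\phi(c_1(x),\dots,c_n(x)),\qquad c_i(x)=\min_{1\le j\le p}\gamma_i(x_j-a_i),
$$

where $a_1,\dots,a_n$ are the demand points, $\phi$ is a norm that is nondecreasing on $\mathbb R^n_+$, and each $\gamma_i$ is a gauge, that is, a finite sublinear function that is positive off the origin. The optimal value is denoted by $v(\mathrm P)$.

Two comments are in order.

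(i) We denote by $\sigma\ge1$ a bound on the *skewness* of the gauges: $\gamma_i(-y)\le\sigma\gamma_i(y)$ for all $i$ and $y$. For norms, $\sigma=1$.

(ii) The gauges are otherwise unrelated. Their unit balls may be arbitrarily elongated, in different directions and at different scales.

For $p=1$, Helly's theorem shows that $d+1$ demand points determine the value of the minimax problem. For several facilities there is no such theorem. A family of rectangles may fail to be pierced by four points although all its subfamilies of a prescribed size can be (Danzer and Grünbaum, 1982). The same happens for discs and two points (see Chakraborty et al., 2013).

Several substitutes are known. Alon and Kleitman (1992) and Alon and Kalai (1995) allow more piercing points. Amenta (1996) and Matoušek (1997) give Helly theorems for unions of convex sets, provided that all intersections are again unions of few convex sets. Closest to our work, Langberg and Schulman (2009) introduce affine-invariant contractions and expansions, and treat unions of *fat* convex sets. Their conclusion is stronger than ours, and fails without fatness (Example 2). For covering points by slabs, Edwards and Varadarajan (2005) obtain subfamilies whose size grows with the range of the coordinates. On the algorithmic side, Abbasi et al. (2023) give parameterized approximation schemes for every monotone norm, when all demand points share one metric.

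We show that an arbitrarily small expansion restores Helly's theorem for unions of arbitrary convex sets (Theorem 2), and hence for piercing by exactly $p$ points (Corollary 1). For (P) we obtain three consequences, in which the constants depend only on $p,d,\sigma,\varepsilon$:

- a bounded number of demand points determines the minimax value within $1+\varepsilon$ (Corollary 2);
- for every $\phi$, a bounded number of Weber functions determines $v(\mathrm P)$ within $1+\varepsilon$ (Theorem 3);
- a randomized algorithm, using function values and single-facility problems of bounded size, approximates (P) in time polynomial in $n$ with an absolute exponent (Theorem 4).

Section 6 shows that the dependence on $\sigma$ cannot be removed for $d=3$.

## 2. The expansion $K^\varepsilon$

For a convex set $K\subset\mathbb R^D$ and $0<\varepsilon\le1$, let

$$K^\varepsilon=K+\tfrac\varepsilon2(K-K).$$

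If $K$ is centrally symmetric, this is its dilate by the factor $1+\varepsilon$ about its centre. If $U$ is given as a union of convex *pieces*, $U^\varepsilon$ is the union of their expansions.

A *slab* is a set $\{x:|f(x)|\le1\}$ with $f$ affine. All measures are probability measures of finite support. The letter $C$ denotes absolute constants, not always the same. We collect the facts to be used.

**Property 1.** *If $K=\{y:\gamma_i(y-a_i)\le r\}$, then $\gamma_i(y-a_i)\le(1+\sigma\varepsilon)r$ on $K^\varepsilon$.*

**Property 2.** *An arrangement of $m$ hyperplanes in $\mathbb R^D$ has at most $(2m+1)^D$ faces of all dimensions.*

**Property 3.** *Given a set system of VC-dimension at most $V\ge1$, a measure, and $0<\tau\le1$, some subset of the support with at most $(2V/\tau)^C$ points meets every set of measure at least $\tau$. Slabs in $\mathbb R^D$ have VC-dimension at most $CD$.*

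**Property 4.** *The lexicographic minimum of a nonempty intersection of finitely many compact convex sets in $\mathbb R^D$ is the lexicographic minimum of the intersection of at most $D$ of them.*

Property 1 holds because $\gamma_i\le(1+\sigma)r\le2\sigma r$ on $K-K$. Property 3 is a weak form of the theorem of Haussler and Welzl (1987). For Properties 2 and 4, see Matoušek (2002, Chapters 6 and 8).

## 3. An extension of Helly's theorem to unions of convex sets

The main step is to find, inside any measure, a substantial part for which all heavy convex sets nearly share a point. Pór (2018) proves a related Ramsey theorem, which extracts rapidly growing subsequences from sequences of vectors. Here we need a fixed fraction of the mass.

We begin with a fractional version of the matchings with few crossings of Chazelle and Welzl (1989). A set *separates* a pair of points if it contains exactly one of them.

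**Lemma 1.** *Let $\mu$ be a measure in dimension at most $D$, let $m\ge1$ be an integer, and put $Q=(4m+1)^D$. Let $R$ be a set of pairs with $\mu\{x':(x,x')\in R\}\le1/(2Q)$ for every $x$. There is a measure $\lambda$ on pairs of points of the support, with first marginal $\mu$, such that $\lambda(R)\le\frac12$ and every slab separates the pair with probability at most $(\log_2Q)/m$.*

**Proof.** The measures on these pairs with first marginal $\mu$ and $\lambda(R)\le\frac12$ form a compact convex set. Slabs have finitely many traces on the support. By the minimax theorem, it suffices to obtain the last bound on average, for a slab drawn from an arbitrary distribution.

Draw $\Sigma_1,\dots,\Sigma_m$ independently from that distribution, and fix them for the moment. Let $x$ have law $\mu$, and let $\xi_i$ be the indicator of $x\in\Sigma_i$. By Property 2, $(\xi_1,\dots,\xi_m)$ takes at most $Q$ values.

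Define $\lambda_i$ by drawing $x$ from $\mu$, and then $x'$ from $\mu$ conditioned on having the same values $\xi_1,\dots,\xi_{i-1}$. Each of the at most $Q$ classes contributes at most $1/(2Q)$ to $\lambda_i(R)$, so $\lambda_i(R)\le\frac12$.

Since $2q(1-q)$ is at most the binary entropy of $q$, the $\lambda_i$-probability that $\Sigma_i$ separates the pair is at most the conditional entropy of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. These entropies add up to at most $\log_2Q$. As $\Sigma_i$ is independent of $\lambda_i$, the expectation of $\frac1m\sum_i\lambda_i$ has the required property. □

**Theorem 1.** *Let $D\ge1$ and $0<\theta,\varepsilon\le1$. There is $\kappa=\kappa(D,\theta,\varepsilon)\in(0,1]$, with*

$$\log\frac1\kappa\le\Big(\frac{CD^4}{\theta}\Big)^{D}\log\frac{2D}{\theta\varepsilon},$$

*such that, for every measure $\mu$ on $\mathbb R^D$, there are a measure $\nu\le\mu/\kappa$ and a point $z$ satisfying*

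$$z\in K^\varepsilon\quad\text{for every convex set }K\text{ with }\nu(K)>\theta .$$

**Proof.** Put

$$\alpha=\theta/D,\qquad\delta=\varepsilon/(2D),\qquad\rho=\delta/(4D),\qquad L=\lceil2D/\alpha\rceil .$$

We prove the following by induction on $j=0,\dots,D$. For every measure $\mu$ on $\mathbb R^j$ there are $\nu\le\mu/\kappa_j$ and $z$ such that, for all affine $f$,

$$\nu\{|f|\le1\}>j\alpha\quad\Longrightarrow\quad|f(z)|\le(1+\delta)^j.\tag{1}$$

This suffices. Indeed, let $\nu(K)>\theta$, and let $K_0$ be the convex hull of $K\cap\operatorname{supp}\nu$. Suppose that a linear function $u$ has range $[a,b]$ on $K_0$. Apply (1) to $(u-\frac{a+b}2)/r$ for all $r>\frac{b-a}2$. Since $(1+\delta)^D\le1+\varepsilon$, we get $u(z)\le b+\frac\varepsilon2(b-a)$, which is the maximum of $u$ on the polytope $K_0^\varepsilon$. Hence $z\in K_0^\varepsilon\subset K^\varepsilon$.

For $j=0$, (1) holds with $\kappa_0=1$. Let $j\ge1$.

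*Parameters.* Let $N$ be an integer bound, given by Property 3, for slabs and $\tau=\alpha/2$. Put $M=(LN+1)^D$.

A *window* is an interval $\pm[a,(1+\rho)a)$ with $a>0$. There is an integer $W\le(2D/\varepsilon)^C$ such that, for every $s>0$, the set $\{y\in\mathbb R:\delta s/3\le|y|\le3s/\delta\}$ meets at most $W$ members of any family of disjoint windows.

Let $m$ be the least positive integer for which $Q=(4m+1)^D$ satisfies

$$(\log_2Q)/m\le\alpha\kappa_{j-1}/2,\tag{2}$$

and set

$$\beta=\frac1{4MWQ},\qquad\zeta=\frac12\Big(\frac{\beta}{5M}\Big)^D,\qquad\kappa_j=\frac{\kappa_{j-1}\zeta^L}{4M}.$$

For each nonempty $S\subset\operatorname{supp}\mu$ with at most $j$ points, fix a nonconstant affine function $\ell_S$ vanishing on $S$.

*Construction.* We build sets $A_1=\operatorname{supp}\mu\supset A_2\supset\cdots$, and write $\mu_t=\mu(\,\cdot\mid A_t)$. Given $A_t$, choose $N_t\subset A_t$, of size at most $N$, meeting every slab of $\mu_t$-measure at least $\alpha/2$. If $t=L$, the construction is complete.

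Otherwise consider the at most $M$ functions $\ell_S$ with $S\subset N_1\cup\dots\cup N_t$. For each such function $\ell$, cover its nonzero values on $A_t$ by disjoint windows. A window is *popular* if its preimage has $\mu_t$-measure at least $\beta$. A point of $A_t$ is *rare* for $\ell$ if its value lies in no popular window. In particular, the zeros of $\ell$ are rare.

If the rare points of some $\ell$ have $\mu_t$-measure at least $1/(2M)$, the construction is interrupted.

If not, the points that are rare for no function have $\mu_t$-measure at least $\frac12$. There are at most $M/\beta$ popular windows in all, and their endpoints define an arrangement with at most $(5M/\beta)^D$ faces. Choosing a face, we obtain $A_{t+1}\subset A_t$ such that $\mu_t(A_{t+1})\ge\zeta$ and each of the functions maps $A_{t+1}$ into a single window.

*Case 1: the construction is completed.* Take any $z\in A_L$ and

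$$\nu=\frac1L\sum_{t=1}^L\mu_t\le\zeta^{-L}\mu .$$

Suppose that $\nu\{|f|\le1\}>j\alpha$. Since $D/L\le\alpha/2$, more than $D$ indices $t$ satisfy $\mu_t\{|f|\le1\}\ge\alpha/2$. We can therefore choose $t_0<\dots<t_j$ and points $y_i\in N_{t_i}$ with $|f(y_i)|\le1$.

Let $\ell_0=1$. For $1\le i\le j$, the function $\ell_{\{y_0,\dots,y_{i-1}\}}$ maps $y_i,\dots,y_j,z$ into one window. Divide it by its value at $z$, and call the result $\ell_i$. Then

$$\ell_i(z)=1,\qquad\ell_i(y_k)=0\ \ (k<i),\qquad|\ell_i(y_k)-1|\le\rho\ \ (k\ge i).$$

This triangular pattern shows that $\ell_0,\dots,\ell_j$ are a basis of the affine functions on $\mathbb R^j$. Write $f=\sum_ib_i\ell_i$, $s_k=b_0+\dots+b_k$ and $s=\max_k|s_k|$. For every $k$,

$$|f(y_k)-s_k|\le\rho\sum_{i=1}^k|b_i|\le2D\rho s=\tfrac\delta2s .$$

Hence $s\le1+\delta s/2$, and $|f(z)|=|s_j|\le s\le1+\delta$. This gives (1).

*Case 2: the construction is interrupted by a function $\ell$.* Let $\mu'$ be $\mu_t$ conditioned on the rare points of $\ell$. Then $\mu'\le2M\zeta^{-L}\mu$, and the preimage of each chosen window has $\mu'$-measure at most $2M\beta=1/(2WQ)$.

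Let $R$ consist of the pairs with $\ell(x)\ell(x')\ne0$ and $\delta/3\le|\ell(x')/\ell(x)|\le3/\delta$. By the choice of $W$, Lemma 1 applies to $\mu'$ and $R$. Let $\lambda$ be the measure it provides.

We map each pair outside $R$ to a point of the hyperplane $\{\ell=0\}$. Name its points $y,y'$ so that $|\ell(y)|\le|\ell(y')|$, and put

$$\psi=y+s(y-y'),\qquad s=\frac{\ell(y)}{\ell(y')-\ell(y)},$$

with $s=0$ if $\ell(y)=0$. Then $\ell(\psi)=0$ and $|s|\le\delta/2$. Thus, for affine $f$,

$$|f(y)|\le1,\ |f(y')|\le1\quad\Longrightarrow\quad|f(\psi)|\le1+\delta.\tag{3}$$

Let $\bar\mu$ be the image under $\psi$ of $\lambda$ conditioned on the complement of $R$. The induction hypothesis, applied in the hyperplane, gives $z$ and $\bar\nu\le\bar\mu/\kappa_{j-1}$. Reweighting the pairs by the density of $\bar\nu$ with respect to $\bar\mu$, we obtain a measure $\lambda'\le2\lambda/\kappa_{j-1}$ whose image is $\bar\nu$. Let $\nu$ be its first marginal. Then $\nu\le2\mu'/\kappa_{j-1}\le\mu/\kappa_j$.

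Suppose that $\nu\{|f|\le1\}>j\alpha$. By (2), this slab separates the pair with $\lambda'$-probability at most $\alpha$. So it contains both points with probability greater than $(j-1)\alpha$. By (3),

$$\bar\nu\{|f|\le1+\delta\}>(j-1)\alpha .$$

The induction hypothesis for $f/(1+\delta)$ now yields (1).

*The bound.* Put $\Lambda_j=\log(2D/(\theta\varepsilon\kappa_j))$. From (2), $\log m\le C\Lambda_{j-1}$. Hence $\log M$ and $\log(1/\beta)$ are at most $CD\Lambda_{j-1}$, and $\log(1/\zeta)\le CD^2\Lambda_{j-1}$. As $L\le3D^2/\theta$, we get $\Lambda_j\le(CD^4/\theta)\Lambda_{j-1}$. Take $\kappa=\kappa_D$. □

The proof is constructive. Fix $D$ and rational $\theta,\varepsilon$, and let $\mu$ be uniform on a list of $T$ points. The sets $N_t$ can be found by exhaustive search, and the windows by sorting. The measure $\lambda$ solves a linear program with rational data and one constraint for each trace of a slab, the bound being the right-hand side of (2). The size of the support is at most squared in each dimension. Thus $z$ is computed in time polynomial in $T$.

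We now come to the Helly-type theorem. As in Alon and Kleitman (1992), the hypothesis is turned into a measure by duality.

**Theorem 2.** *For $k,D\ge1$ and $0<\varepsilon\le1$ there is an integer*

$$h=h(k,D,\varepsilon)\le(2/\varepsilon)^{(2kD)^{CD}}$$

*with the following property. Let $U_1,\dots,U_n\subset\mathbb R^D$ be unions of at most $k$ convex sets each. If every $h$ or fewer of them have a common point, then $U_1^\varepsilon,\dots,U_n^\varepsilon$ have a common point.*

**Proof.** Let $\kappa=\kappa(D,1/(2k),\varepsilon)$ and $\eta=\kappa/3$. Let $h>D$ be the least integer with

$$(kh+1)^D(1-\eta)^{h-D}<1.\tag{4}$$

Then $h\le(2kD/\eta)^C$, which gives the stated bound.

Choose a point in each intersection of at most $h$ members, and replace every piece by the convex hull of the chosen points that it contains. This preserves the hypothesis and can only shrink the expansions. We may thus assume that the pieces are compact.

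Let $\pi$ be a measure on the indices. We claim that some point belongs to members of total weight at least $1-\eta$. Suppose not, and draw $h$ members independently from $\pi$. The lexicographic minimum of their intersection lies in a piece of each. By Property 4, it is the lexicographic minimum of the intersection of at most $D$ of those pieces.

There are at most $(kh+1)^D$ ways to select up to $D$ positions in the sample and a piece for each. The point defined by a fixed selection, if there is one, is independent of the other draws. It belongs to all of them with probability at most $(1-\eta)^{h-D}$. Since some selection always succeeds, this contradicts (4).

There are finitely many membership patterns, so the minimax theorem gives a measure $\mu$ with $\mu(U_i)\ge1-\eta$ for all $i$. Take $\nu$ and $z$ from Theorem 1. Then $\nu(U_i)\ge1-\eta/\kappa=\frac23$. Some piece of $U_i$ therefore has $\nu$-measure greater than $1/(2k)$, and $z\in U_i^\varepsilon$. □

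**Corollary 1.** *Let $K_1,\dots,K_n$ be convex sets in $\mathbb R^d$. If every $h(p,pd,\varepsilon)$ or fewer of them can be pierced by $p$ points, then $K_1^\varepsilon,\dots,K_n^\varepsilon$ can be pierced by $p$ points.*

**Proof.** Apply Theorem 2 to the sets $U_i=\bigcup_{j\le p}\{x\in(\mathbb R^d)^p:x_j\in K_i\}$. □

## 4. Discretization of the multifacility problem

Write $c(x)=(c_1(x),\dots,c_n(x))$. A facility that is far enough away is worse than the origin for every demand point. Hence there is a box $B\subset\mathbb R^{pd}$ such that, for every $x$, some $x'\in B$ has $c(x')\le c(x)$. In particular, the minima below are attained.

### Certificates of bounded size

**Corollary 2.** *If $\phi$ is the maximum norm, there is a set of at most $h(p,pd,\varepsilon/\sigma)$ demand points for which the optimal value is at least $v(\mathrm P)/(1+\varepsilon)$.*

**Proof.** Let $r$ be the largest optimal value over sets of at most that size. Apply Corollary 1, with $\varepsilon/\sigma$, to the balls $\{y:\gamma_i(y-a_i)\le r\}$. Property 1 gives $v(\mathrm P)\le(1+\varepsilon)r$. □

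For general $\phi$, demand points are replaced by Weber functions $\langle w,c(x)\rangle$. Let

$$\Omega=\{w\ge0:\langle w,u\rangle\le\phi(u)\text{ for all }u\ge0\}.$$

For $u\ge0$ we have $\phi(u)=\max_{w\in\Omega}\langle w,u\rangle$, since by monotonicity the positive part of a subgradient at $u$ belongs to $\Omega$.

When $p=1$, the minimax theorem gives a single $w\in\Omega$ whose Weber problem has value $v(\mathrm P)$. This fails for $p=2$. For the vertices of a Euclidean equilateral triangle of side 1 and the maximum norm, $v(\mathrm P)=\frac12$, whereas every such Weber problem has value at most $\frac13$. The next theorem says that boundedly many weight vectors nearly close this gap.

**Theorem 3.** *For $0<\varepsilon\le1$ there are $w^1,\dots,w^h\in\Omega$, where $h$ depends only on $p,d,\sigma,\varepsilon$, such that*

$$v(\mathrm P)\ \ge\ \min_x\max_{1\le s\le h}\langle w^s,c(x)\rangle\ \ge\ \frac{v(\mathrm P)}{1+\varepsilon}.$$

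**Proof.** The first inequality holds for any vectors in $\Omega$. For the second, assume $v(\mathrm P)>0$ and put $\varepsilon'=\varepsilon/(8\sigma)$.

Fix $z\in\mathbb R^{pd}$. Choose $w^z\in\Omega$ with $\langle w^z,c(z)\rangle=F(z)$, and let $\pi_i=w_i^zc_i(z)/F(z)$. For each $i$ with $\pi_i>0$ and each $j$, take a subgradient $g_{ij}$ of $\gamma_i$ at $z_j-a_i$, and put

$$\ell_{ij}(x)=\frac{\langle g_{ij},x_j-a_i\rangle}{\gamma_i(z_j-a_i)},\qquad\Sigma_{ij}=\{x:-\sigma\le\ell_{ij}(x)\le1-\varepsilon/4\}.$$

We have $\ell_{ij}(z)=1$, whereas $\ell_{ij}\le1-\varepsilon/8$ on $\Sigma_{ij}^{\varepsilon'}$. Thus $z\notin\Sigma_{ij}^{\varepsilon'}$.

Let $x$ satisfy

$$\langle w^z,c(x)\rangle\le v(\mathrm P)/(1+\varepsilon).\tag{5}$$

The $\pi$-mean of $c_i(x)/c_i(z)$ is then at most $1-\varepsilon/2$. By Markov's inequality, the indices with $c_i(x)\le(1-\varepsilon/4)c_i(z)$ have weight at least $\varepsilon/4$. For such an index, $x\in\Sigma_{ij}$, where $j$ is the facility serving $i$ in $x$. This follows from $-\sigma\gamma_i\le\langle g_{ij},\cdot\rangle\le\gamma_i$ and $c_i(z)\le\gamma_i(z_j-a_i)$.

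By Property 2, as $x$ varies, the sets $\{i:x\in\bigcup_j\Sigma_{ij}\}$ have at most $(4pm+1)^{pd}$ traces on any $m$ indices. Their VC-dimension is thus at most $(2pd)^C$. Property 3 gives a set $I$ of at most $(2pd/\varepsilon)^C$ indices such that every $x$ satisfying (5) belongs to

$$U_z=\bigcup_{i\in I}\bigcup_{j\le p}\Sigma_{ij}.$$

Now let $z$ vary. Each $U_z^{\varepsilon'}$ is closed and misses $z$. By compactness, finitely many of these sets have no common point in $B^{\varepsilon'}$. Apply Theorem 2 to the corresponding $U_z$ together with $B$. We obtain $z^1,\dots,z^h$, with $h$ bounded as stated, such that $B\cap U_{z^1}\cap\dots\cap U_{z^h}=\emptyset$. Every $x\in B$ therefore violates (5) for some $z^s$. By the choice of $B$, so does every $x\in\mathbb R^{pd}$. □

### The algorithm

These certificates determine the value, but a solution of the reduced problem may be poor for (P). To find a good solution, we compute several that neglect different demand points, and merge them by Theorem 1.

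Absorbing the factor $\phi(e_i)$ into $\gamma_i$, we assume that $\phi(e_i)=1$. Then

$$\max_iu_i\le\phi(u)\le\sum_iu_i\qquad(u\ge0).\tag{6}$$

Put $b=\lceil(1+4\sigma/\varepsilon)^{d+1}\rceil$. The next lemma is a form of the $\varepsilon$-kernels of Agarwal et al. (2004).

**Lemma 2.** *Let $G(y)=\max_{i\in I}\gamma_i(y-a_i)/r_i$, where $I\neq\emptyset$ and $r_i>0$. There is $I'\subset I$, with $|I'|\le b$, such that $G(y)\le(1+\varepsilon)\max_{i\in I'}\gamma_i(y-a_i)/r_i$ for all $y\in\mathbb R^d$.*

**Proof.** The affine functions $\ell$ with $|\ell|\le tG$ for some $t\ge0$ form a space of dimension at most $d+1$, normed by the least such $t$. The functions $\langle g,y-a_i\rangle/r_i$, with $i\in I$ and $g\in\partial\gamma_i(0)$, have norm at most $\sigma$, and their maximum is $G$. By comparison of volumes, a maximal $(\varepsilon/2)$-separated subset of them has at most $b$ elements. Its maximum is at least $(1-\varepsilon/2)G\ge G/(1+\varepsilon)$. Take the corresponding indices. □

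We use a deterministic subroutine that solves, within a factor $1+\varepsilon$, the convex single-facility problems

$$\min_{y\in\mathbb R^d}\max_{i\in I}\gamma_i(y-a_i)/r_i,\qquad|I|\le b.\tag{7}$$

For $I=\emptyset$ it returns the origin.

Let $n\ge2$, and take $\varepsilon$ and $\sigma$ rational. Put

$$\kappa=\kappa(pd,\varepsilon/p,\varepsilon/\sigma),\quad\eta=\varepsilon\kappa/3,\quad T=\lceil(\log_2n)/\eta\rceil,\quad J=\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil,$$

and let $H>pb$ be the least integer with

$$(H+1)^{pb}(1-\eta)^{H-pb}\le1/(2T).\tag{8}$$

The algorithm, whose reweighting follows Clarkson (1995), has these steps.

*Step 0.* Set $t=1$ and $\omega_i=1$ for all $i$.

*Step 1.* Set $\pi_i=\omega_i/\sum_k\omega_k$, and draw $H$ indices independently from $\pi$. Solve (7) for every set of at most $b$ drawn indices and all radii in $\{1,1+\varepsilon,\dots,(1+\varepsilon)^J\}$. List all $p$-tuples of the points obtained.

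*Step 2.* For each listed $x$, solve within a factor $1+\varepsilon$ the convex problem

$$\min\big\{\phi\big((1-u_1)c_1(x),\dots,(1-u_n)c_n(x)\big):u\in[0,1]^n,\ \langle\pi,u\rangle\le\eta\big\}.\tag{9}$$

Let $(x^t,u^t)$ be the pair with the least value found.

*Step 3.* Multiply each $\omega_i$ by $1+u_i^t$. If $t<T$, increase $t$ by one and go to Step 1.

*Step 4.* Apply Theorem 1, with parameters $pd,\varepsilon/p,\varepsilon/\sigma$, to the uniform measure on $x^1,\dots,x^T$. Return the point $z$.

## 5. Convergence of the algorithm

We count as one operation an arithmetic operation or comparison of real numbers, the drawing of a uniform random number, an evaluation of a gauge or of $\phi$, and a call to the subroutine for (7).

**Theorem 4.** *Let $0<\varepsilon\le1/20$. With probability at least $\frac12$, the algorithm returns $z$ with*

$$F(z)\le(1+10\varepsilon)\,v(\mathrm P).$$

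*It takes at most $\Gamma n^C$ operations, where $\Gamma$ depends only on $p,d,\sigma,\varepsilon$. For the sum, the maximum and their convex combinations (the cent-dian), it takes at most $\Gamma n(\log_2n)^\Gamma$ operations.*

**Proof.** Let $x^*$ be optimal, $v=v(\mathrm P)$ and $s=\varepsilon v/n$. Let $r_i$ be the least of the numbers $1,1+\varepsilon,\dots,(1+\varepsilon)^J$ with $c_i(x^*)\le sr_i$. It exists because $c_i(x^*)\le v$ by (6). Since $sr_i\le(1+\varepsilon)c_i(x^*)+s$,

$$\phi(sr_1,\dots,sr_n)\le(1+2\varepsilon)v .$$

Put $E(x)=\{i:c_i(x)>(1+\varepsilon)^2sr_i\}$.

*One round.* Split the sample according to the facility of $x^*$ that serves each index. Apply Lemma 2 to each nonempty part, with the radii $r_i$. Each resulting problem (7) has value at most $s$. The outputs of the subroutine thus form a listed tuple $x$ for which $E(x)$ misses the sample.

The radii $r_i$ do not depend on the sample. So this tuple is determined by one of at most $(H+1)^{pb}$ selections of at most $pb$ positions. For a fixed selection, the probability that $\pi(E(x))>\eta$ while the other draws miss $E(x)$ is at most $(1-\eta)^{H-pb}$. By (8), except with probability $1/(2T)$, some listed $x$ has $\pi(E(x))\le\eta$. The indicator of $E(x)$ is then feasible in (9).

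Write $y_i^t=(1-u_i^t)c_i(x^t)$. We have shown that, with probability at least $\frac12$,

$$\phi(y^t)\le(1+\varepsilon)^3(1+2\varepsilon)v\qquad\text{for all }t.\tag{10}$$

*The weights.* The total weight grows by a factor of at most $1+\eta$ in each round. As $1+u\ge2^u$ on $[0,1]$, every $i$ satisfies

$$\sum_tu_i^t\le\log_2n+T\log_2(1+\eta)\le3\eta T .$$

The measure $\nu$ of Step 4 can be written with weights $\nu_t\le1/(\kappa T)$ on the rounds. Hence

$$\sum_t\nu_tu_i^t\le\varepsilon.\tag{11}$$

*The merged solution.* Fix $i$. The rounds with $(1+\varepsilon)c_i(x^t)<c_i(z)$ have $\nu$-weight at most $\varepsilon$. Otherwise there would be a facility $j$ and a number $r<c_i(z)/(1+\varepsilon)$ such that the convex set $\{x:\gamma_i(x_j-a_i)\le r\}$ has measure greater than $\varepsilon/p$. Theorem 1 and Property 1 would then give $c_i(z)\le(1+\varepsilon)r$, a contradiction.

Together with (11), this yields

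$$\sum_t\nu_ty_i^t\ge\frac{1-2\varepsilon}{1+\varepsilon}\,c_i(z)\qquad\text{for all }i.$$

By (10), and since $\phi$ is monotone and convex,

$$F(z)\le\frac{(1+\varepsilon)^4(1+2\varepsilon)}{1-2\varepsilon}\,v\le(1+10\varepsilon)v .$$

*Operations.* The number of listed tuples and the cost of Step 4 are at most $\Gamma(\log_2n)^\Gamma$. This is at most $n$ times a constant depending on $\Gamma$. It remains to solve (9).

Write $c_i=c_i(x)$. By monotonicity, (9) amounts to minimizing $\phi(y)$ over

$$Y=\Big\{y\ge0:\sum_{i:\,c_i>0}\pi_i\max\{0,1-y_i/c_i\}\le\eta\Big\}.$$

Sorting gives the least $\tau$ with $(\tau,\dots,\tau)\in Y$. By (6), the optimal value lies in $[\tau,n\tau]$, so we may assume $\tau>0$. The convex set $Y\cap[0,2n\tau]^n$ contains the cube $[\tau,2n\tau]^n$ and an optimal point, and an additive error $\varepsilon\tau$ suffices.

A convex function can be minimized over a convex body with known inner and outer balls, from values and membership tests, in time polynomial in the dimension and the number of digits required (Grötschel et al., 1988, Section 4.3). A small infeasibility is repaired by increasing all coordinates. This proves the general bound.

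For the maximum, $(\tau,\dots,\tau)$ is optimal. For the sum, (9) is a continuous knapsack problem. For the cent-dian, solve that knapsack problem under each of the bounds $\max_iy_i\le\tau(1+\varepsilon)^k$, $0\le k\le J$, and keep the best solution. □

Independent repetitions make the probability of failure as small as desired.

## 6. Some examples

**Example 1.** The polynomial dependence on $1/\varepsilon$ in Theorem 2 is necessary, and its degree must grow with $k$. Let $D=1$, $k=2q$ and $\varepsilon<1$. Consider the unions of $k$ intervals

$$U_a=\bigcup_{i=0}^{q-1}\{x:\varepsilon^{i+1}\le|x-a|\le\varepsilon^i\}.$$

The set $U_a^\varepsilon$ misses every point within $\varepsilon^q/2$ of $a$. Let $a$ range over a sufficiently fine finite subset of $[0,1]$, and add the member $[\frac14,\frac34]$. The expansions have no common point. However, each $U_a$ omits only an interval of length at most $2\varepsilon^q$ from $[0,1]$. Thus $h(2q,1,\varepsilon)\ge\varepsilon^{-q}/4$.

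**Example 2.** One cannot require that *every* common point of a bounded subfamily lie in all the expansions. Following an idea of Har-Peled (2004), let

$$U_s=\{y\in\mathbb R^2:|y_1|\le3^{-s}\}\cup\{y\in\mathbb R^2:|y_2|\le3^s\},\qquad s=1,\dots,n.$$

The point $(3^{1-s},3^{s+1})$ belongs to every member other than $U_s$, and does not belong to $U_s^\varepsilon$.

**Example 3.** The bound on the skewness is needed. Take a finite family of nondegenerate axis-parallel rectangles with integer corners in $[0,W]^2$. Let $R\ge1$ and $Z=20RpW$. We build a minimax problem in $\mathbb R^3$.

For $j=1,\dots,p$, put a demand point at $(0,0,3Rj)$, with the norm $\max\{|y_1|/W,|y_2|/W,|y_3|\}$. For each rectangle, with centre $(m_1,m_2)$ and half-sides $s_1,s_2$, put a demand point at $(m_1,m_2,-Z)$, with the gauge

$$\gamma(y)=\max\Big\{5R\Big(|y_1|-\frac{s_1y_3}Z\Big),\ 5R\Big(|y_2|-\frac{s_2y_3}Z\Big),\ \frac{y_3}{2Z}\Big\}.$$

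If $p$ points of $[0,W]^2$ pierce the rectangles, placing them at the heights $3Rj$ gives a value of at most 1.

Conversely, suppose that the value is at most $R$. The first $p$ demand points need distinct facilities, so all facilities have height in $[0,4Rp]$. The facility serving a rectangle then satisfies $|y_k|\le s_k+\frac25$ for $k=1,2$. Rounding the horizontal coordinates of the facilities to integers gives $p$ piercing points.

Apply this to the families of Danzer and Grünbaum (1982), with $p=4$. For every $h$ and $R$ we get a problem of value greater than $R$ in which every $h$ demand points have value at most 1. So Corollary 2 fails for unbounded skewness, whatever factor is allowed.

Moreover, piercing unit squares by $p$ points, or equivalently covering points by $p$ unit squares, is W[1]-hard (Marx, 2005). Hence the constant $\Gamma$ of Theorem 4 cannot be made independent of $\sigma$, unless W[1] has randomized fixed-parameter algorithms.

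## 7. Conclusions

Helly's theorem extends to unions of boundedly many convex sets, and to piercing by $p$ points, once the sets are slightly expanded in proportion to their own widths. For unconstrained multifacility problems with mixed gauges of bounded skewness, this gives certificates of bounded size and an approximation scheme for every monotone norm. Neither depends on the elongation of the gauges or on the spread of the data.

The constants are doubly exponential in $pd$, up to a logarithmic factor in the top exponent, so the algorithm is not a practical one. We do not know whether this growth is necessary, nor whether unbounded skewness can be handled in the plane. Constraints also remain open: a convex feasible set can be added to the family in Theorem 2, but the point obtained is only known to lie in its expansion.

## References

Abbasi, F., Banerjee, S., Byrka, J., Chalermsook, P., Gadekar, A., Khodamoradi, K., Marx, D., Sharma, R., and Spoerhase, J. (2023), "Parameterized approximation schemes for clustering with general norm objectives", *Proceedings of FOCS 2023*; arXiv:2304.03146.

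Agarwal, P.K., Har-Peled, S., and Varadarajan, K.R. (2004), "Approximating extent measures of points", *Journal of the ACM* 51, 606–635.

Alon, N., and Kalai, G. (1995), "Bounding the piercing number", *Discrete & Computational Geometry* 13, 245–256.

Alon, N., and Kleitman, D.J. (1992), "Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem", *Advances in Mathematics* 96, 103–112.

Amenta, N. (1996), "A short proof of an interesting Helly-type theorem", *Discrete & Computational Geometry* 15, 423–427.

Carrizosa, E.J., and Puerto, J. (1995), "A discretizing algorithm for location problems", *European Journal of Operational Research* 80, 166–174.

Chakraborty, S., Pratap, R., Roy, S., and Saraf, S. (2013), "Helly-type theorems in property testing", arXiv:1307.8268.

Chazelle, B., and Welzl, E. (1989), "Quasi-optimal range searching in spaces of finite VC-dimension", *Discrete & Computational Geometry* 4, 467–489.

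Clarkson, K.L. (1995), "Las Vegas algorithms for linear and integer programming when the dimension is small", *Journal of the ACM* 42, 488–499.

Danzer, L., and Grünbaum, B. (1982), "Intersection properties of boxes in $\mathbb R^d$", *Combinatorica* 2, 237–246.

Edwards, M., and Varadarajan, K. (2005), "No coreset, no cry: II", *Proceedings of FSTTCS 2005*, Springer, Berlin.

Grötschel, M., Lovász, L., and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

Har-Peled, S. (2004), "No coreset, no cry", *Proceedings of FSTTCS 2004*, Springer, Berlin.

Haussler, D., and Welzl, E. (1987), "$\varepsilon$-nets and simplex range queries", *Discrete & Computational Geometry* 2, 127–151.

Langberg, M., and Schulman, L.J. (2009), "Contraction and expansion of convex sets", *Discrete & Computational Geometry* 42, 594–614.

Marx, D. (2005), "Efficient approximation schemes for geometric problems?", *Proceedings of ESA 2005*, Springer, Berlin.

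Matoušek, J. (1997), "A Helly-type theorem for unions of convex sets", *Discrete & Computational Geometry* 18, 1–12.

Matoušek, J. (2002), *Lectures on Discrete Geometry*, Springer, New York.

Pór, A. (2018), "Universality of vector sequences and universality of Tverberg partitions", arXiv:1805.07197.
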